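# A Riccati criterion for the weights in an inertial method for the combination of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The combination method seeks a common solution of $N$ monotone equilibrium problems by computing, at each step, one resolvent of a convex combination of them. With fixed weights it is known to fail. We determine which variable weights make it work. We allow bounded resolvent parameters, a constant inertial factor at most $1/5$, and, after each resolvent, an arbitrary firmly nonexpansive step that fixes the common solutions. Let $\sigma_n$ be the smallest eigenvalue in a matrix Riccati recursion driven by the weights. For regular problems (Lipschitz derivatives and an interior common solution), the method converges for all finite-dimensional data if and only if $\sum\sigma_n^2=\infty$. It converges weakly for all data in Hilbert spaces if and only if $\liminf\sigma_n>0$. For unconstrained regular problems, the best of the first $n$ residuals has worst-case order $(1+\sum_{k\le n}\sigma_k^2)^{-1/2}$. For general monotone bifunctions that are bounded above on bounded sets, the same two tests, applied to the weights near the vertices of the simplex, are necessary and sufficient. These necessity results use the intermediate steps. For two regular problems in finite dimension, with resolvent parameters bounded away from zero, those steps are not needed, and the criterion is that the weights have infinite quadratic variation. Finally, for regular problems and suitably convergent intermediate steps, we restore weak convergence by a vanishing oscillation of fixed weights.

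**Keywords** Combination of equilibrium problems · Inertial method · Common solution · Riccati recursion · Persistent excitation

**Mathematics Subject Classification** 47H05 · 47J25 · 49J40 · 90C33

## 1 Introduction

We work in a real Hilbert space $H$ with a nonempty closed convex subset $C$. The symbol $\rightharpoonup$ stands for weak convergence, $N_C$ for the normal cone of $C$, and $\mathrm{Fix}(S)$ for the set of fixed points of $S$. A mapping $S$ is firmly nonexpansive if
$$\|Sx-Sy\|^2+\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2$$
on its domain. The equilibrium problem for $F:C\times C\to\mathbb R$ (Blum and Oettli 1994) has the solution set
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
Given monotone bifunctions $F_1,\dots,F_N$, we want a point of
$$Z=\bigcap_{i=1}^N\mathrm{EP}(F_i),$$
which is assumed to be nonempty.

Suwannaut and Kangtunyakarn (2013) proposed to replace these problems by a single combination of them. They relied on the identity
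$$\mathrm{EP}\Big(\sum_{i=1}^Na_iF_i\Big)=Z,\qquad a_i>0,\quad\sum_{i=1}^N a_i=1.\tag{1.1}$$
Khan, Cholamjiak and Kazmi (2018) built on it the inertial scheme
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ \sum_ia_iF_i(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_n+\beta_nK_nu_n+\gamma_nGu_n.\end{cases}\tag{1.2}$$
Here $K_n$ is generated by an infinite family of nonexpansive mappings and $G$ is a forward–backward mapping.

Ha et al. (2020) showed that (1.1) is false, and with it the convergence theorem for (1.2). On $C=\mathbb R^2_+$, the bifunctions $\pm(x_2y_1-x_1y_2)$ have only the origin as a common solution, while their average vanishes. They recover the identity under a hypothesis of paramonotonicity type, which excludes such rotations.

Another remedy is to let the weights vary. Sufficient conditions are classical when one problem is used at a time. They include $\sum r_n^2=\infty$ for a single problem (Brézis and Lions 1978), bounded gaps between uses of each problem (Combettes and Hirstoaga 2005), and quasi-cyclic orders (Tseng 1992). These conditions do not say how much the weights of a true combination must vary.

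We answer this question for the scheme
$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\ u_n\in C,\quad\sum_iw_{n,i}F_i(u_n,y)+\langle y-u_n,u_n-y_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=S_nu_n,\end{cases}\tag{1.3}$$
where $x_0=x_1\in C$ and the mappings $S_n:C\to C$ are firmly nonexpansive. The factor $\theta\in[0,1/5]$ is fixed throughout. The weights are $w_n=r_na_n$, where $a_n$ lies in the unit simplex of $\mathbb R^N$ and $0<r_n\le1$. Any bounded sequence $\{r_n\}$ reduces to this case by rescaling the $F_i$. The mappings $S_n$ represent the other tasks performed between two resolvents, as in (1.2). When $S_n=I$ we call (1.3) the *plain method*.

The answer is expressed through the $N\times N$ matrices and numbers
$$P_0=0,\quad P_n=P_{n-1}(I+P_{n-1})^{-1}+w_nw_n^{\mathsf T},\qquad\sigma_n=\lambda_{\min}(P_n),\qquad W_n=\sum_{k=1}^n\sigma_k^2.\tag{1.4}$$
Theorem 3.1 shows that $W_n$ determines the worst-case residual for unconstrained regular problems, for every sequence of weights. Theorem 3.2 gives necessary and sufficient conditions for convergence, for regular and for general problems. Both take the worst case over the mappings $S_n$ as well. Theorem 3.3 (two regular problems) and Theorem 4.1 (regular problems with vanishing oscillations of the weights) give exact criteria for the plain method. We do not characterize the plain method for arbitrary weights when $N\ge3$; see Example 5.2.

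Several of the tools are borrowed. Recursion (1.4) is the information form of the filter of Kalman (1960) for a random walk, and completing the square in it is classical. Varying a signal to make all directions observable is the idea of persistent excitation (Anderson and Johnson 1982). Lemma 2.3 adapts the estimate of Alvarez and Attouch (2001). The variable-scale localization in Lemma 2.5 is in the spirit of Fefferman (1983). Dragging a point by many small projections is a familiar device (see Hundal 2004), and our nonsmooth example elaborates that of Ha et al. (2020).

## 2 Preliminaries

**Assumption 2.1** Each bifunction $F=F_i$ satisfies:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous;
- (B) $F$ is bounded above on bounded subsets of $C\times C$.

By *data* we mean a choice of $H$, $C$, $F_i$, $S_n$ and $x_1$ as above for which
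$$\Omega:=Z\cap\bigcap_n\mathrm{Fix}(S_n)\ne\emptyset.$$

**Lemma 2.1** (Blum and Oettli 1994; Combettes and Hirstoaga 2005) *For $w\in\mathbb R^N_+$ and $x\in H$ there is exactly one $u=J^wx\in C$ such that $\sum_iw_iF_i(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J^w$ is firmly nonexpansive, and $\mathrm{Fix}(J^w)=\mathrm{EP}(\sum_iw_iF_i)$.*

**Lemma 2.2** (Opial 1967; Bauschke and Combettes 2011) *Let $\{x_n\}$ be a bounded sequence in $C$.*

(i) *If $x_n\rightharpoonup z$ and $y\ne z$, then $\liminf\|x_n-z\|<\liminf\|x_n-y\|$.*

(ii) *If $T:C\to H$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

(iii) *At most one weak cluster point $p$ of $\{x_n\}$ has the property that $\|x_n-p\|$ converges.*

**Definition 2.1** The data are *regular*, with constant $L$, if $\Omega$ meets the interior of $C$ and there are mappings $A_i:C\to H$ such that
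$$\lim_{t\downarrow0}t^{-1}F_i(x,x+t(y-x))=\langle A_ix,y-x\rangle\qquad(x,y\in C)\tag{2.1}$$
and $\mathbf A=(A_1,\dots,A_N):C\to H^N$ is $L$-Lipschitz.

For example, $F_i(x,y)=\langle A_ix,y-x\rangle$ gives regular data on $C=H$ for any monotone Lipschitz operators $A_i$.

Put $A_w=\sum_iw_iA_i$. Whenever (2.1) holds, convexity gives $\langle A_ix,y-x\rangle\le F_i(x,y)$. Hence each $A_i$ is monotone, and
$$u=J^wy\iff u\in C\ \text{ and }\ y-u-A_wu\in N_C(u).\tag{2.2}$$
Since $J^w$ is nonexpansive, it follows that
$$\|x-J^wx\|\le\|A_wx+\zeta\|\qquad(x\in C,\ \zeta\in N_C(x)).\tag{2.3}$$

For the scheme (1.3) we write $J_n=J^{w_n}$ and
$$d_n=\|y_n-u_n\|,\qquad d_n'=\|u_n-x_{n+1}\|,\qquad D_n=\sum_{k\le n}(d_k^2+d_k'^2).$$

**Lemma 2.3** *Let $p\in\Omega$ and $R=\|x_1-p\|$. Then $\|x_n-p\|\le R$, the sequence $\|x_n-p\|$ converges, and*
$$D_\infty\le4R^2,\qquad\sum_n\|x_{n+1}-x_n\|^2\le\tfrac{25}2R^2,\qquad\sum_n\langle y_n-u_n,u_n-p\rangle\le\tfrac12R^2.$$

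*Proof* Put $\phi_k=\|x_k-p\|^2$ and $g_k=\langle y_k-u_k,u_k-p\rangle$. Firm nonexpansiveness gives $g_k\ge0$ and
$$\phi_{k+1}+d_k'^2\le\|u_k-p\|^2=\|y_k-p\|^2-d_k^2-2g_k.$$
Expanding $\|y_k-p\|^2$ and using $\theta(1+\theta)\le6/25$, we get
$$\phi_{k+1}-\theta\phi_k+d_k^2+d_k'^2+2g_k\le\phi_k-\theta\phi_{k-1}+\tfrac6{25}\|x_k-x_{k-1}\|^2.\tag{2.4}$$
Also $\|x_{k+1}-x_k\|\le\theta\|x_k-x_{k-1}\|+d_k+d_k'$. By Minkowski's inequality, $\sum_{k\le n}\|x_{k+1}-x_k\|^2\le\frac{25}8D_n$. Summing (2.4) therefore gives
$$\phi_{n+1}-\theta\phi_n+\tfrac14D_n+2\sum_{k\le n}g_k\le(1-\theta)R^2.$$
By induction $\phi_n\le R^2$, and the three bounds follow. By (2.4), the bounded sequence $\phi_n-\theta\phi_{n-1}$ decreases up to summable errors. It converges, and so does $\phi_n$. □

The next two lemmas hold for arbitrary $w_k\in\mathbb R^N$ with $\|w_k\|\le1$, zero vectors included. By (1.4),
$$0\preceq P_k\preceq2I,\qquad\sigma_{k+j}\ge\frac{\sigma_k}{1+j\sigma_k}\quad(j\ge0).\tag{2.5}$$
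Matrices act on $H^N$ in the natural way, and $w\cdot v=\sum_iw_iv_i$ for $v\in H^N$. For a sequence $v=\{v_k\}$ in $H^N$ and an interval $B$ of positive integers, define the energy
$$E_B(v)=\sum_{k\in B}\|w_k\cdot v_k\|^2+\sum_{k,k+1\in B}\|v_{k+1}-v_k\|^2.$$
We write $E_n$ when $B=\{1,\dots,n\}$, and we allow $n=\infty$.

**Lemma 2.4**

(i) *For every sequence $v$, $\sum_{k\le n}\sigma_k^2\|v_k\|^2\le8E_n(v)$.*

(ii) *Let $B$ be an interval with $T$ elements and right endpoint $n$. If $T=1$ or $\sigma_n\le1/(4T)$, there are unit vectors $\nu_k\in\mathbb R^N$, $k\in B$, with $E_B(\nu)\le1/T$.*

*Proof* We may assume that $n$ is finite. For $\lambda\ge0$ and $v,h\in H$,
$$\frac\lambda{1+\lambda}\|v+h\|^2=\lambda\|v\|^2+\|h\|^2-\frac{\|\lambda v-h\|^2}{1+\lambda}.$$
Apply this in an eigenbasis of $P_k$, with $h_k=v_{k+1}-v_k$, and sum over $k$. By (1.4),
$$E_n(v)=\langle P_nv_n,v_n\rangle+\sum_{k<n}\big\|(I+P_k)^{-1/2}(P_kv_k-h_k)\big\|^2.\tag{2.6}$$
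We have $I+P_k\preceq3I$, and
$$\|P_kv_k\|^2\le\tfrac43\|P_kv_k-h_k\|^2+4\|h_k\|^2,\qquad\|P_nv_n\|^2\le2\langle P_nv_n,v_n\rangle.$$
Hence $\sum_{k\le n}\|P_kv_k\|^2\le8E_n(v)$, which proves (i).

In (ii), any unit vector works if $T=1$. Otherwise let $v_n$ be a unit eigenvector for $\sigma_n$, and put $v_k=(I+P_k)^{-1}v_{k+1}$ for $k<n$. By (2.6), $E_n(v)=\sigma_n\le1/(4T)$. The Cauchy–Schwarz inequality gives $\|v_k-v_n\|\le1/2$ on $B$, so $\|v_k\|\ge1/2$ there. Passing to $\nu_k=v_k/\|v_k\|$ multiplies the energy on $B$ by at most $4$. □

We regard $\mathbb C$ as a real Hilbert space. Let $\mathcal E_n$ be the infimum of $E_n(V)$ over sequences $V$ of unit vectors in $\mathbb C^N$. The following lemma is the central estimate of the paper.

**Lemma 2.5** *There is an absolute constant $\Gamma\ge1$ such that, for $1\le n\le\infty$,*
$$\tfrac18W_n\le\mathcal E_n\le\Gamma(1+W_n).$$
*Some sequence of unit vectors satisfies $E_n(V)\le\Gamma(1+W_n)$.*

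*Proof* The first inequality follows from Lemma 2.4(i). For the second, if $n$ is finite, replace $w_k$ by $0$ for $k>n$. Then $\sigma_{n+j}\le1/j$, so $W_\infty\le W_n+2$. It is thus enough to treat $n=\infty$ with $W_\infty<\infty$.

**Step 1.** We construct a square-summable majorant of $\sigma$. Put
$$\mu_k=\sup_l\frac{\sigma_l}{1+\sigma_l|k-l|}.$$
If $\mu_k>\tau>0$, there is an $l$ with $\sigma_l>\tau$ and $|k-l|<1/\tau$. By (2.5), $\sigma_{l+j}>\tau/2$ for $0\le j\le1/\tau$. So $l$ lies in a maximal interval of the set $\{\sigma>\tau/2\}$ that has more than $1/\tau$ elements. Enlarging such an interval by $1/\tau$ on each side at most triples it. Thus
$$\#\{\mu>\tau\}\le3\,\#\{\sigma>\tau/2\}.$$
Integrating against $2\tau\,d\tau$ gives $\sum\mu_k^2\le12W_\infty$.

**Step 2.** We cover the integers by intervals of small energy. Set
$$\delta_k=20\mu_k+1/k,\qquad s_1=0,\qquad s_{k+1}=s_k+\delta_k,$$
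and let $B_j=\{k:|s_k-j|<1\}$ for $j\ge0$. These are finite intervals, and every $k$ lies in at most two of them.

Suppose that $B_j=\{b,\dots,b'\}$ has $T\ge2$ elements and that $\sigma_{b'}>1/(4T)$. Then $\mu_k>1/(5T)$ on $B_j$, so $s_{b'}-s_b>4(T-1)/T\ge2$. This is impossible. Lemma 2.4(ii) therefore gives, on each nonempty $B_j$, unit vectors $\nu_{j,k}$ of energy at most $1/|B_j|$. Extend them to all $k$ by their values at the endpoints. For an empty $B_j$, take any constant unit vector.

If $j\ge1$ and $B_j=\{b,\dots,b'\}$ is nonempty, then $b\ge2$ and $s_{b'+1}-s_{b-1}\ge2$. By the Cauchy–Schwarz inequality,
$$\frac1{|B_j|}\le\frac12\sum_{k=b-1}^{b'}\delta_k^2.$$
Each $k$ occurs in at most four of these sums. Hence
$$\sum_{B_j\ne\emptyset}\frac1{|B_j|}\le1+2\sum_k\delta_k^2.$$

**Step 3.** We glue the pieces together. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. Define
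$$V_k=\sum_{j\ge0}\mathrm i^{\,j}\chi(s_k-j)\,\nu_{j,k}.$$
At most two terms are nonzero, one real and one imaginary. Consequently $\|V_k\|=1$ and
$$|w_k\cdot V_k|^2\le\sum_{j:\,k\in B_j}|w_k\cdot\nu_{j,k}|^2.$$
For fixed real unit vectors $\nu_j$, the curve $s\mapsto\sum_j\mathrm i^{\,j}\chi(s-j)\nu_j$, $s\ge0$, has speed $\pi/2$. Therefore
$$\|V_{k+1}-V_k\|^2\le\tfrac{\pi^2}2\delta_k^2+2\sum_j\|\nu_{j,k+1}-\nu_{j,k}\|^2.$$
Summing and using Step 2, we obtain $E_\infty(V)\le2+9\sum\delta_k^2$. Step 1 completes the proof. □

All our counterexamples are *skew systems*: $C$ is a closed convex cone and $F_i(x,y)=\langle A_ix,y-x\rangle$, with bounded skew-adjoint linear operators $A_i$. In this case $0\in Z$ and every $J^w$ is positively homogeneous.

**Lemma 2.6** *Consider a skew system.*

(i) *If $\|x_1\|=1$ and each $S_k$ is the identity or the metric projection onto a ray $\mathbb R_+\xi\subset C$, then $\frac45-D_k\le\|x_{k+1}\|^2\le1$.*

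(ii) *Let $n\le\infty$, and let $\xi_k\in C$ be unit vectors with*
$$\sum_{k<n}\big(\|\xi_{k+1}-\xi_k\|^2+\|\xi_k-J_k\xi_k\|^2\big)\le\tfrac1{100}.\tag{2.7}$$
*Take $x_1=\xi_1$. Let $S_k$ be the projection onto $\mathbb R_+\xi_{k+1}$ for $k<n$, and $S_k=I$ for $k\ge n$. Then $x_k=\rho_k\xi_k$ with $\frac12\le\rho_k\le1$ for all $k\le n$.*

*Proof* (i) The upper bound is Lemma 2.3 with $p=0$. Testing (1.3) with $y=0$ and $y=2u_k$ gives $\langle y_k-u_k,u_k\rangle=0$. Hence
$$\|x_{k+1}\|^2=\|y_k\|^2-d_k^2-d_k'^2\ge(1+\theta)\|x_k\|^2-\theta\|x_{k-1}\|^2-d_k^2-d_k'^2.$$
Summation gives $\|x_{k+1}\|^2-\theta\|x_k\|^2\ge1-\theta-D_k$.

(ii) Clearly $x_k=\rho_k\xi_k$ with $0\le\rho_k\le1$. Put $\xi_0=\xi_1$. Let $k<n$ and suppose that $\rho_j\ge1/2$ for all $j\le k$. For these $j$, the number $\tau_j=\rho_j+\theta(\rho_j-\rho_{j-1})$ lies in $[0,11/10]$, and
$$\|y_j-\tau_j\xi_j\|\le\tfrac15\|\xi_j-\xi_{j-1}\|.$$
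Both $J_j$ and $I-J_j$ are nonexpansive, and $d_j'\le\|u_j-\tau_j\xi_{j+1}\|$. So $d_j$ and $d_j'$ are both at most
$$\tfrac15\|\xi_j-\xi_{j-1}\|+\tfrac{11}{10}\big(\|\xi_j-J_j\xi_j\|+\|\xi_{j+1}-\xi_j\|\big).$$
By (2.7), this sequence has $\ell^2$-norm less than $1/5$. Thus $D_k\le2/25$, and (i) gives $\rho_{k+1}\ge1/2$. □

## 3 Main results

We first determine the worst-case residual for an arbitrary sequence of weights.

**Theorem 3.1** *Let $W_n$ be given by (1.4).*

(a) *Let the data be regular with constant $L$, and let $p\in\Omega\cap\operatorname{int}C$. Put $R=\|x_1-p\|$ and $\delta=\operatorname{dist}(p,H\setminus C)\in(0,\infty]$. Then*
$$\sum_{k=1}^\infty\sigma_k^2\|\mathbf Ax_k\|^2\le400R^2(1+L+R/\delta)^2.\tag{3.1}$$

(b) *There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $L,R>0$, there are regular data with constant $L$ on $C=H=\mathbb R^{2N+3}$ such that $0\in\Omega$, $\|x_1\|=R$ and*
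$$\min_{k\le n}\|\mathbf Ax_k\|\ge c\,\min\{1,L/\sqrt N\}\,\frac R{\sqrt{1+W_n}}.$$

*Consequently, for $C=H$, the worst case of $\min_{k\le n}\|\mathbf Ax_k\|$ equals $R(1+W_n)^{-1/2}$ up to factors that depend only on $N$ and $L$.*

*Proof* **Step 1.** We prove (a) by bounding the energy of $v_k=\mathbf Ax_k$.

Since $p$ is an interior solution, $A_ip=0$ for all $i$. By (2.2),
$$\zeta_k=y_k-u_k-A_{w_k}u_k\in N_C(u_k).$$
If $C=H$, then $\zeta_k=0$. Otherwise the definition of $\delta$ and monotonicity give
$$\delta\|\zeta_k\|\le\langle\zeta_k,u_k-p\rangle\le\langle y_k-u_k,u_k-p\rangle.$$
By Lemma 2.3, $\sum\|\zeta_k\|\le R^2/(2\delta)$. Moreover,
$$\|w_k\cdot v_k\|\le d_k+\|\zeta_k\|+L\big(d_k+\theta\|x_k-x_{k-1}\|\big),\qquad\|v_{k+1}-v_k\|\le L\|x_{k+1}-x_k\|.$$
Lemma 2.3 and Minkowski's inequality now yield
$$E_\infty(v)^{1/2}\le7R(1+L+R/\delta).\tag{3.2}$$
Lemma 2.4(i) gives (3.1).

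**Step 2.** We prove (b). By homogeneity of the construction we may take $R=1$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. On $\mathbb C^N\times\mathbb C$, the operators
$$M_i(V,z)=(-ze_i,\ e_i\cdot V)\tag{3.3}$$
are skew-adjoint, and $\sum_i\|M_i(V,z)\|^2=\|V\|^2+N|z|^2$.

Let $\kappa=\min\{1,L/\sqrt N\}$ and put $A_i=\kappa M_i\oplus0$ on $\mathbb C^N\times\mathbb C\times\mathbb R$. Take $V_k$ from Lemma 2.5, and set
$$\xi_k=\big(\eta V_k,0,\sqrt{1-\eta^2}\big),\qquad\eta^2=\frac1{100\,\Gamma(1+W_n)}.$$
By (2.3), $\|\xi_k-J_k\xi_k\|\le\eta|w_k\cdot V_k|$, so (2.7) holds. Lemma 2.6(ii) gives $\|\mathbf Ax_k\|=\rho_k\kappa\eta\ge\kappa\eta/2$ for $k\le n$.

The last assertion follows from (a), (b) and the bound $\|\mathbf Ax_1\|\le LR$. □

We say that the weights *solve* a class of data if $\{x_n\}$ converges weakly to a point of $Z$ for all data in the class such that $Z\subset\mathrm{Fix}(S_n)$ for every $n$.

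Without regularity, only the weights near the vertices of the simplex count. For $0<\varepsilon<1/2$, define the *rounded weights*
$$w_n^\varepsilon=\begin{cases}r_ne_i&\text{if }a_{n,i}>1-\varepsilon\text{ for some }i,\\0&\text{otherwise.}\end{cases}$$
Let $\sigma_n^\varepsilon$ be obtained from them by (1.4).

**Theorem 3.2** *Let $N\ge1$ in (a) and (b), and $N\ge2$ in (c) and (d). The weights solve*

(a) *all regular finite-dimensional data if and only if $\sum\sigma_n^2=\infty$;*

(b) *all regular data if and only if $\liminf\sigma_n>0$;*

(c) *all finite-dimensional data if and only if $\sum_n(\sigma_n^\varepsilon)^2=\infty$ for every $\varepsilon\in(0,1/2)$;*

(d) *all data if and only if $\liminf_n\sigma_n^\varepsilon>0$ for every $\varepsilon\in(0,1/2)$.*

*Proof* **Step 1.** We prove sufficiency. Here $\Omega=Z$. Put
$$\varrho_i(x)=\|x-J^{e_i}x\|,\qquad\varrho=\max_i\varrho_i.$$
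These functions are $1$-Lipschitz, and $\varrho$ vanishes exactly on $Z$.

If $\varrho(x_n)\to0$, Lemmas 2.2 and 2.3 give weak convergence to a point of $Z$. In finite dimension, $\liminf\varrho(x_n)=0$ is enough: it gives a cluster point $p\in Z$, and $\|x_n-p\|$ converges. For regular data, $\varrho(x_n)\le\|\mathbf Ax_n\|$ by (2.3). So (3.1) proves sufficiency in (a) and (b).

For (c) and (d), take a closed ball centred at a point of $Z$ that contains all the $u_n$. It also contains all the points $J^{e_i}u_n$. By (B), the $F_j$ have a common upper bound $M\ge0$ on pairs of points of $C$ in this ball.

Suppose that $a_{n,i}>1-\varepsilon$, and put $z=J^{e_i}u_n$ and $t=\|u_n-z\|$. The definition of $z$ gives $F_i(z,u_n)\ge t^2$, and hence $F_i(u_n,z)\le-t^2$. Testing (1.3) with $z$, we find
$$-\frac{t\,d_n}{r_n}\le\sum_ja_{n,j}F_j(u_n,z)\le-\frac{t^2}2+\varepsilon M.$$
Therefore $t\le\sqrt{2\varepsilon M}+2d_n/r_n$. Define $v_n\in\mathbb R^N$ by
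$$v_{n,j}=\max\{\varrho_j(u_n)-\sqrt{2\varepsilon M},\,0\}.$$
For every $n$ we have $|w_n^\varepsilon\cdot v_n|\le2d_n$ and $\|v_{n+1}-v_n\|\le\sqrt N\|u_{n+1}-u_n\|$. By Lemma 2.3, $v$ has finite energy for the rounded weights. Lemma 2.4(i) gives $\sum(\sigma_n^\varepsilon)^2\|v_n\|^2<\infty$.

Since $u_n-x_n\to0$, we conclude that $\liminf\varrho(x_n)\le\sqrt{2\varepsilon M}$ in case (c), and $\limsup\varrho(x_n)\le\sqrt{2\varepsilon M}$ in case (d). Now let $\varepsilon\downarrow0$.

**Step 2.** We construct two model systems for the proof of necessity. Write $\tilde w=w$ in cases (a) and (b). In cases (c) and (d), write $\tilde w=w^\varepsilon$, where $\varepsilon$ is a value for which the condition fails. Let $\tilde\sigma_n$ be the corresponding eigenvalues.

For each $\kappa>0$ we give a skew system on a finite-dimensional cone $C_0$, with $Z=\{0\}$, and a nonexpansive, norm-preserving map $\iota:\mathbb C^N\to C_0$ such that
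$$\|\iota V-J_n\iota V\|\le\kappa|\tilde w_n\cdot V|.\tag{3.4}$$

In cases (a) and (b), take $C_0=\mathbb C^N\times\mathbb C$, $A_i=\kappa M_i$ with $M_i$ from (3.3), and $\iota V=(V,0)$. This system is regular, and (3.4) follows from (2.3).

In cases (c) and (d), take $C_0=\mathbb R^N_+\times\mathbb R^N_+$ and
$$G_j(\xi,z)=(z_je_j,-\xi_je_j),\qquad A_i=\kappa\Big(G_i-(1-\varepsilon)\sum_jG_j\Big).$$
At a common solution $(\xi,z)$, all coordinates of every $A_i(\xi,z)$ are nonnegative. The operator $A_j$ then forces $\xi_j=0$, and any $A_i$ with $i\ne j$ forces $z_j=0$. So $Z=\{0\}$.

Put $\iota V=(\xi,0)$, where $\xi_j=|e_j\cdot V|$. Then
$$A_{w_n}(\xi,0)=\Big(0,\ \kappa r_n\sum_j(1-\varepsilon-a_{n,j})\xi_je_j\Big).$$
A vector of $N_{C_0}(\xi,0)$ cancels all the nonnegative coordinates. A negative coordinate can occur only when $a_{n,j}>1-\varepsilon$, and its modulus is then at most $\kappa r_n\xi_j$. So (2.3) gives (3.4).

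**Step 3.** We prove necessity in (a) and (c). Suppose that $\sum\tilde\sigma_n^2<\infty$. Lemma 2.5 gives unit vectors $V_n$ of finite energy for $\tilde w$. Choose $m$ with
$$\sum_{n\ge m}\|V_{n+1}-V_n\|^2\le\tfrac1{200},$$
and replace $V_n$ by $V_m$ for $n<m$. Then choose $\kappa$ so small that $\kappa^2\sum|\tilde w_n\cdot V_n|^2\le1/200$.

By (3.4), the vectors $\xi_n=\iota V_n$ satisfy (2.7). Lemma 2.6(ii) produces mappings $S_n$ that fix $Z=\{0\}$ and an orbit with $\|x_n\|\ge1/2$ for all $n$.

**Step 4.** We prove necessity in (b) and (d). Suppose that $\liminf\tilde\sigma_n=0$. Put $T_j=2^{j+12}$ for $j\ge1$. Choose successive disjoint intervals $B_j=\{n_j-2T_j,\dots,n_j\}$ with $\tilde\sigma_{n_j}\le1/(4|B_j|)$. Lemma 2.4(ii) gives unit vectors $\nu_n$ on $B_j$ of energy at most $1/|B_j|$.

Take the model of Step 2 with $\kappa=1$, and form its product with the complex space $\ell^2$, whose unit vectors we denote by $f_j$. On this factor let every $A_i$ act by $f_j\mapsto\mathrm i\omega_jf_j$, where $\omega_j>0$ and $\sum n_j\omega_j^2\le1/200$. We still have $Z=\{0\}$.

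Set $\xi_n=f_1$ before $B_1$, and $\xi_n=f_{j+1}$ between $B_j$ and $B_{j+1}$. For $n\in B_j$, put $\psi_n=\pi(n-n_j+2T_j)/(2T_j)$ and
$$\xi_n=\sin\psi_n\,\iota\nu_n+\max\{\cos\psi_n,0\}f_j+\max\{-\cos\psi_n,0\}f_{j+1}.$$
Within $B_j$ we have $\|\xi_{n+1}-\xi_n\|\le\pi/(2T_j)+\|\nu_{n+1}-\nu_n\|$. The vector $f_j$ occurs only at times $n\le n_j$. By (2.3) and (3.4), the sum in (2.7) is at most
$$\sum_j\frac{11}{T_j}+\sum_jn_j\omega_j^2<\frac1{100}.$$
Apply Lemma 2.6(ii). At the midpoints of the $B_j$, the iterates lie in the finite-dimensional cone $C_0$ and have norm at least $1/2$. So $\{x_n\}$ has a cluster point outside $Z$. □

**Remark 3.1** If $N\ge2$ and $\sup_na_{n,i}<1$ for some $i$, even the plain method fails on general data. Indeed, for small $\varepsilon$, (3.4) shows that every $J_n$ fixes the point $\iota e_i\notin Z$.

For two problems the criterion has an elementary form, and the lower bound needs no intermediate steps.

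**Theorem 3.3** *Let $N=2$, $r_n\ge\underline r>0$ and $a_n=(1-t_n,t_n)$. Put $Q_n=\sum_{k<n}(t_{k+1}-t_k)^2$ for $n\le\infty$.*

(a) *The numbers $1+W_n$ and $1+Q_n$ agree up to factors that depend only on $\underline r$.*

(b) *If $Q_n<\infty$, there is a skew system on $C=H=\mathbb R^3$, with $Z=\{0\}$ and $L\le6/\underline r$, for which the plain method, started at a suitable unit vector, satisfies*
$$\|\mathbf Ax_k\|\ge\frac1{7\sqrt{1+Q_n}}\qquad\text{for all }k\le n.$$

*In particular, the plain method converges to a common solution for all regular finite-dimensional data if and only if $\sum(t_{n+1}-t_n)^2=\infty$.*

*Proof* **Step 1.** We prove (a). The vectors $(-t_k,1-t_k)$ are orthogonal to $w_k$ and have norm at least $1/\sqrt2$. Normalizing them gives $\mathcal E_n\le4Q_n$.

Conversely, let $V_k=(p_k,q_k)$ be unit vectors in $\mathbb C^2$, and put $m_k=a_k\cdot V_k$. Then $1\le\sqrt2|m_k|+|q_k-p_k|$, and
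$$(t_{k+1}-t_k)(q_k-p_k)=m_{k+1}-m_k-a_{k+1}\cdot(V_{k+1}-V_k).$$
It follows that
$$|t_{k+1}-t_k|\le(1+\sqrt2)|m_k|+|m_{k+1}|+\|V_{k+1}-V_k\|.$$
Hence $Q_n\le25\underline r^{-2}\mathcal E_n$, and Lemma 2.5 gives (a).

**Step 2.** We prove (b). Let $\eta=\frac16(1+Q_n)^{-1/2}$ and $b_t=(\eta t,1)\in\mathbb R^2$. On $\mathbb R^2\times\mathbb R$, define
$$U_t(\xi,z)=(-zb_t,\langle b_t,\xi\rangle),\qquad A_1=\frac3{\underline r}U_0,\qquad A_2=\frac3{\underline r}U_1.$$
Then $L\le6/\underline r$. Since $\eta^2\|x\|^2\le\|U_0x\|^2+\|U_1x-U_0x\|^2$, we also have
$$\|\mathbf Ax\|\ge\sqrt3\,\eta\|x\|.\tag{3.5}$$

The kernel of $U_{t_k}$ is spanned by $(1,-\eta t_k,0)$. Let $\Pi_k$ be the orthogonal projection onto its complement. The resolvent $J_k$ is the identity on the kernel and has norm at most $1/3$ on the invariant complement. With $h_k=\|\Pi_ky_k\|$, this gives
$$d_k\le h_k,\qquad\|\Pi_kx_{k+1}\|\le h_k/3.$$
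Moreover, $\|\Pi_k-\Pi_{k-1}\|\le\beta_k:=\eta|t_k-t_{k-1}|$ for $k\ge2$.

Start at a unit vector in the kernel of $U_{t_1}$. Then $h_1=0$; put $h_0=\beta_1=0$. Since $\|x_k\|\le1$, we obtain for $k\ge2$
$$h_k\le\tfrac65\big(\tfrac13h_{k-1}+\beta_k\big)+\tfrac15\big(\tfrac13h_{k-2}+\beta_k+\beta_{k-1}\big).$$
Minkowski's inequality, applied to finite partial sums, gives
$$D_n\le\sum_{k\le n}h_k^2\le9\sum_{k\le n}\beta_k^2\le\tfrac14.$$
By Lemma 2.6(i), $\|x_k\|\ge1/2$ for $k\le n$, and (3.5) proves (b). The last assertion follows from (a), Theorem 3.2(a), and (b) with $n=\infty$. □

## 4 Applications

Theorem 3.2(b) excludes convergent weights when $N\ge2$. To see this, suppose that $w_n\to w$, and let $v_k$ rise linearly from $0$ to a unit vector orthogonal to $w$ during the last $T$ steps before $n$. Then (2.6) gives $\limsup\sigma_n\le1/T$ for every $T$.

In (1.2), however, the mappings $K_n$ converge. In such a situation, a vanishing oscillation of fixed weights already restores weak convergence for regular problems.

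**Theorem 4.1** *Let $N\ge2$, $r_n\equiv r$ and $a_n=a+\epsilon_nb_n$. Assume that:*

(i) *$\{\epsilon_n\}$ is nonincreasing and tends to $0$;*

(ii) *$\{b_n\}$ is periodic, has sum zero over a period, and spans $\{b\in\mathbb R^N:\sum_ib_i=0\}$.*

*Then the following hold.*

(a) *Let $\sum\epsilon_n^2=\infty$. Suppose that the data are regular and that $S_n$ converges pointwise to a mapping $S$ with $\mathrm{Fix}(S)\subset\bigcap_n\mathrm{Fix}(S_n)$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(b) *If $\sum\epsilon_n^2<\infty$, there are regular data on $\mathbb R^2$ for which the plain method does not converge to a common solution.*

*Proof* **Step 1.** We locate the weak cluster points in case (a). Let $\ell$ be the period and $v_n=\mathbf Ax_n$. This sequence is bounded, and by (3.2) it has finite energy. Also $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$. Hence, for $0\le j<\ell$, the sequence
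$$(a+\epsilon_nb_{n+j})\cdot v_n$$
is square summable. Averaging over $j$ shows that $a\cdot v_n$ is square summable, and therefore so is each $\epsilon_nb_{n+j}\cdot v_n$. Since $a,b_1,\dots,b_\ell$ span $\mathbb R^N$, we obtain
$$A_ax_n\to0,\qquad\sum_n\epsilon_n^2\|\mathbf Ax_n\|^2<\infty.\tag{4.1}$$

Let $z$ be a weak cluster point of $\{x_n\}$. By (2.3) and Lemma 2.2(ii), $J^az=z$. Thus
$$\langle A_az,y-z\rangle\ge0\qquad(y\in C).\tag{4.2}$$
By Lemma 2.3,
$$\|x_n-Sz\|\le\|x_n-x_{n+1}\|+\|u_n-z\|+\|S_nz-Sz\|=\|x_n-z\|+o(1).$$
Lemma 2.2(i) gives $Sz=z$. So every $S_n$ fixes $z$.

**Step 2.** We find a candidate for the limit. For each $n$, let $n'\ge n$ be the first index with $\sum_{k=n}^{n'}\epsilon_k^2\ge1$. Let $m(n)$ minimize $\|\mathbf Ax_k\|$ over $n\le k\le n'$. By (4.1), $\mathbf Ax_{m(n)}\to0$.

By (2.3), Lemma 2.2(ii) and Step 1, all weak cluster points of $\{x_{m(n)}\}$ lie in $\Omega$. Lemmas 2.2(iii) and 2.3 show that $x_{m(n)}\rightharpoonup q$ for some $q\in\Omega$.

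**Step 3.** We show that every weak cluster point $z$ of $\{x_n\}$ equals $q$. By (2.2), monotonicity and (4.2),
$$\langle y_k-u_k,u_k-z\rangle\ge\langle A_{w_k}z,u_k-z\rangle\ge r\epsilon_k\langle A_{b_k}z,u_k-z\rangle.$$
Put $\phi_k=\|x_k-z\|^2$. Since $S_kz=z$, the computation leading to (2.4) gives
$$\phi_{k+1}-\theta\phi_k\le\phi_k-\theta\phi_{k-1}+\|x_k-x_{k-1}\|^2-2r\epsilon_k\langle A_{b_k}z,u_k-z\rangle.\tag{4.3}$$

The vectors $A_{b_k}z$ have bounded partial sums. By Dirichlet's test, $h_k=\sum_{j\ge k}\epsilon_jA_{b_j}z$ exists and $\|h_k\|=O(\epsilon_k)$. For $m=m(n)>n$, summation by parts gives
$$\sum_{k=n}^{m-1}\epsilon_k\langle A_{b_k}z,u_k-z\rangle=\langle h_n,u_n-z\rangle-\langle h_m,u_{m-1}-z\rangle+\sum_{k=n+1}^{m-1}\langle h_k,u_k-u_{k-1}\rangle.$$
The right-hand side tends to $0$, because $\sum_{k=n}^{m}\epsilon_k^2\le1+\epsilon_1^2$ and $\sum\|u_k-u_{k-1}\|^2<\infty$. Summing (4.3) and using $\phi_k-\phi_{k-1}\to0$, we obtain
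$$\limsup_n\,(\phi_{m(n)}-\phi_n)\le0.$$

On the other hand,
$$\phi_k=\|x_k-q\|^2-2\langle x_k-q,z-q\rangle+\|z-q\|^2,$$
and $\|x_k-q\|$ converges. Along a subsequence with $x_n\rightharpoonup z$, we therefore have $\phi_{m(n)}-\phi_n\to2\|z-q\|^2$. Hence $z=q$, which proves (a).

**Step 4.** We prove (b). Take a nonzero $\nu\in\mathbb R^N$ orthogonal to $a$. On $C=H=\mathbb C$, put $A_jx=\mathrm i\nu_jx$, and let $x_1=1$. Then $Z=\{0\}$ and $d_n\le\epsilon_n|b_n\cdot\nu|$. If $\nu$ is small enough, then $D_\infty\le1/2$, and Lemma 2.6(i) gives $|x_n|\ge1/2$ for all $n$. □

This gives a corrected form of the scheme (1.2). Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $H$ with a common fixed point. Let $0<\lambda_n<1$ with $\sum\lambda_n<\infty$, and define
$$K_0=I,\qquad K_n=\big((1-\lambda_n)I+\lambda_nT_n\big)K_{n-1}.$$
Kangtunyakarn (2011) proved that $K_n$ converges pointwise to a nonexpansive mapping $K$ with $\mathrm{Fix}(K)=\bigcap_n\mathrm{Fix}(T_n)$.

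**Corollary 4.1** *Let $C=H$, and let the $F_i$ satisfy (2.1) with Lipschitz operators $A_i$. Let $B$ be maximal monotone, let $Y_1,\dots,Y_m$ be $\alpha$-inverse strongly monotone on $H$, and let $0<s\le2\alpha$. Assume that*
$$\Omega'=Z\cap\bigcap_n\mathrm{Fix}(T_n)\cap\bigcap_j(Y_j+B)^{-1}(0)\ne\emptyset.$$
*Choose the weights as in Theorem 4.1 with $\sum\epsilon_n^2=\infty$, and let the last line of (1.3) be*
$$x_{n+1}=\frac12u_n+\frac14K_nu_n+\frac1{4m}\sum_{j=1}^m(I+sB)^{-1}(I-sY_j)u_n.$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega'$.*

*Proof* The $j$th forward–backward mapping is nonexpansive, with fixed point set $(Y_j+B)^{-1}(0)$. So each $S_n$ is firmly nonexpansive. A convex combination, with positive coefficients, of nonexpansive mappings that have a common fixed point fixes only their common fixed points (Bauschke and Combettes 2011). Hence the limit $S$ satisfies
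$$\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(T_n)\cap\bigcap_j(Y_j+B)^{-1}(0).$$
Every $S_n$ fixes this set, so $\Omega=\Omega'$ and Theorem 4.1(a) applies. □

**Remark 4.1** We average the forward–backward mappings, and not the operators $Y_j$, because the analogue of (1.1) for inclusions (Khan et al. 2018, Theorem 2.1) also fails. On $\mathbb R^2$, take
$$Bx=(-x_2,x_1)+\{0\}\times\partial|x_2|,\qquad Y_1\equiv(0,1),\qquad Y_2\equiv(0,-1).$$
The two solution sets are $[-2,0]\times\{0\}$ and $[0,2]\times\{0\}$. The averaged inclusion has the solution set $[-1,1]\times\{0\}$.

## 5 Examples

**Example 5.1** For $N=1$ we have $\mathcal E_n=\sum_{k\le n}r_k^2$. By Lemma 2.5, the condition $\sum\sigma_n^2=\infty$ is then the Brézis–Lions condition $\sum r_n^2=\infty$.

**Example 5.2** Let $r_n=1$, and let every $a_n$ be a vertex of the simplex. Then $P_n$ is diagonal. Exactly $j$ steps after the last use of an index, the reciprocal of its entry lies in $[j+\frac12,j+1]$. Let $\tau_n$ be the length of the shortest interval ending at $n$ in which all indices occur, with $\tau_n=\infty$ if there is none. Then
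$$1/\tau_n\le\sigma_n\le2/\tau_n.$$
The two criteria become $\sum\tau_n^{-2}=\infty$ and $\limsup\tau_n<\infty$. The second is the usual condition of bounded gaps.

Now use three indices cyclically, the $k$th run having length $k^2$. Then $\sum\tau_n^{-2}<\infty$. Nevertheless, the plain method with $\theta=0$ converges to a common solution in finite dimension. This holds for every product of finitely many firmly nonexpansive mappings with a common fixed point in which each mapping occurs infinitely often (Elsner et al. 1992). So the mappings $S_n$ cannot in general be removed from the necessity part of Theorem 3.2.

**Example 5.3** Let $N=2$, $r_n=1$ and $t_n=\frac12+\frac14\sin(n^s)$, where $0<s<1$. Then
$$t_{n+1}-t_n=\tfrac s4n^{s-1}\big(\cos(n^s)+o(1)\big),$$
so $Q_\infty=\infty$ exactly when $s\ge1/2$. By Theorem 3.3, the plain method fails on a linear problem whenever $s<1/2$. This happens although $\lambda_{\min}\big(\sum_{k\le n}w_kw_k^{\mathsf T}\big)$ grows linearly for every $s$. Thus the Gram matrix of the weights cannot replace $P_n$.

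**Example 5.4** Let $N=2$, $r_n=1$ and $t_n=\frac12+\frac14(-1)^nn^{-s}$, where $s>0$. By Theorem 4.1, the plain method converges weakly to a common solution for all regular data exactly when $s\le1/2$. For $C=H$ and fixed $L\ge6$, Theorems 3.1 and 3.3 give the worst-case order of its best residual. This order is $Rn^{s-1/2}$ for $s<1/2$ and $R(\log n)^{-1/2}$ for $s=1/2$.

## 6 Conclusion

A fixed convex combination of monotone equilibrium problems can have solutions that are not common solutions. For the scheme (1.3), with the worst case taken over the intermediate steps, the recursion (1.4) decides exactly which variable weights remove this defect. For unconstrained regular problems it also gives the worst-case order of the best residual. Neither the criteria nor this order depend on $\theta\in[0,1/5]$.

General problems require weights that approach every vertex of the simplex. For regular problems with suitably convergent intermediate steps, the vanishing oscillation of Theorem 4.1 is enough. An exact criterion for the plain method with arbitrary weights remains open for three or more regular problems, and for two general ones.

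## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Anderson BDO, Johnson CR (1982) Exponential convergence of adaptive identification and control algorithms. Automatica 18:1–13

Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Stud 63:123–145

Brézis H, Lions PL (1978) Produits infinis de résolvantes. Israel J Math 29:329–345

Combettes PL, Hirstoaga SA (2005) Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal 6:117–136

Elsner L, Koltracht I, Neumann M (1992) Convergence of sequential and asynchronous nonlinear paracontractions. Numer Math 62:305–319

Fefferman C (1983) The uncertainty principle. Bull Am Math Soc 9:129–206

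Ha NTT, Thanh TTH, Hai NN, Manh HD, Dinh BV (2020) A note on the combination of equilibrium problems. Math Methods Oper Res 91:311–323. Preliminary version: arXiv:1904.06013

Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61

Kalman RE (1960) A new approach to linear filtering and prediction problems. J Basic Eng 82:35–45

Kangtunyakarn A (2011) Iterative algorithms for finding a common solution of system of the set of variational inclusion problems and the set of fixed point problems. Fixed Point Theory Appl 2011:38

Khan SA, Cholamjiak W, Kazmi KR (2018) An inertial forward–backward splitting method for solving combination of equilibrium problems and inclusion problems. Comput Appl Math 37:6283–6307

Opial Z (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 73:591–597

Suwannaut S, Kangtunyakarn A (2013) The combination of the set of solutions of equilibrium problem for convergence theorem of the set of fixed points of strictly pseudo-contractive mappings and variational inequalities problem. Fixed Point Theory Appl 2013:291

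Tseng P (1992) On the convergence of the products of firmly nonexpansive mappings. SIAM J Optim 2:425–434
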